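\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\X{\mathcal{X}}
\def\V{\mathcal{V}}
\def\gradF{\nabla F}
\def\one{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Approximability of Symmetrized Bregman Centroids\\ for Self-Concordant Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nielsen and Nock proposed to compute symmetrized Bregman centroids by a dichotomic walk on the geodesic between the two sided centroids. The walk is not exact in general. We study how good it is, and how far it can be improved, when the generator is a self-concordant barrier of parameter $\nu$ in the coordinates where the geodesic is straight. This covers the Itakura-Saito divergence and the relative entropy of multivariate normals.
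We prove that the walk approximates the optimal cost within a factor $\sqrt\nu+17$, and that its worst-case ratio is exactly $\sqrt\nu$ over logarithmically homogeneous barriers with $\nu\ge9$.
This is asymptotically optimal among all efficient black-box algorithms: for fixed $\nu>3$ and $\epsilon>0$, the ratio $\sqrt{\nu-2}-\epsilon$ requires a number of queries exponential in the bit length of the input, already for two points in dimension four.
The same threshold appears for explicit inputs. For exponential distributions on a $d$-dimensional polytope, a $(\sqrt d+2)$-approximate symmetrized Kullback-Leibler centroid can be found in randomized polynomial time, whereas approximating the optimal cost within $(1-\epsilon)\sqrt d$ is NP-hard.
\end{abstract}

\section{Introduction}

Speech recognizers and image retrieval systems describe their data by spectra, covariance matrices or probability distributions, and they cluster these descriptors to keep their models small. Center-based clustering repeatedly replaces a group of descriptors by one representative, the {\it centroid}, which minimizes an average distortion. The usual distortions are Bregman divergences~\cite{BMDG},
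$D_F(p||q)=F(p)-F(q)-\ip{p-q}{\gradF(q)}$, where the {\it generator} $F$ is strictly convex and differentiable on an open convex set $\X\subseteq\R^d$.
For points $p_1,\dots,p_n$, the averages of $D_F(p_i||q)$ and of $D_F(q||p_i)$ are minimized respectively by the {\it sided centroids}
\[
a=\frac1n\sum_{i=1}^n p_i,\qquad b=(\gradF)^{-1}\Big(\frac1n\sum_{i=1}^n\gradF(p_i)\Big).
\]
Many applications call for the symmetric distortion $S(p,q)=D_F(p||q)+D_F(q||p)$, which equals $\ip{p-q}{\gradF(p)-\gradF(q)}$. A {\it symmetrized centroid} is a minimizer of the cost
\[
C(q)=\frac1n\sum_{i=1}^n S(p_i,q).
\]
We write $C^*$ for the optimal cost, and call $C(q)/C^*$ the {\it ratio} of $q$. We assume throughout that the $p_i$ are not all equal.

Nielsen and Nock~\cite{NN07} gave a generic algorithm for this problem, the {\it geodesic walk}. It bisects the geodesic joining the sided centroids, and converges to the point $q_W$ where that geodesic meets the {\it mixed-type bisector}:
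\[
q_W\in[a,b],\qquad D_F(a||q_W)=D_F(q_W||b).
\]
Here we use the coordinates in which the geodesic is straight.\footnote{For a generator $G$, the geodesic of~\cite{NN07} is straight in the coordinates $\nabla G$, and our $F$ is the Legendre conjugate $G^*$. Conjugation exchanges the two sided centroids and preserves both the cost and the bisector. For an exponential family, $F$ is the negative entropy as a function of the expectation parameter.}
Theorem~3.2 of~\cite{NN07} states that $q_W$ is the symmetrized centroid. This does not hold in general: the proof applies to one point two Pythagorean inequalities that belong to two different projections. Two questions follow. {\it How large can the ratio of the walk be? Can another generic algorithm do better?}

We answer both, up to lower-order terms, for {\it self-concordant barriers}~\cite{NeNe}. This affine-invariant class contains the generators of two divergences that motivated~\cite{NN07}: the COSH (symmetrized Itakura-Saito) distance and the symmetrized relative entropy of multivariate normals. The walk may lose the square root of the barrier parameter, and essentially the same loss is forced on every efficient generic algorithm.

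\subsection{Related work, contributions and outline}

Most earlier results concern one divergence at a time. Histograms were treated by Veldhuis~\cite{Vel}, and by Nielsen~\cite{N13}, who obtained a Lambert $W$ formula and a data-dependent approximation guarantee. Centered normals admit a closed form~\cite{MB}, from which one can already see that the centroid may leave the geodesic. General normals are handled by iterative methods~\cite{MS}. The closest recent work is~\cite{N24}, which proposes two proxy centers for exponential families and assesses their accuracy mainly by experiment. For general generators, Nock, Luosto and Kivinen~\cite{NLK} avoid the problem by keeping both sided centroids. Guarantees for Bregman clustering commonly assume that the divergence is within a constant factor of a quadratic one~\cite{ABS}, which fails for barriers. Minimizing $C$ also amounts to evaluating the Fitzpatrick function of $\gradF$, see~\cite{RCDB}. We know of no published approximation ratio for the walk, nor of a published hardness of approximation result for symmetrized centroids.

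Our contributions are the following:
\begin{itemize}
\item Section~\ref{sec:sided} bounds the optimal cost from below in terms of the cost of the sided centroids. Section~\ref{sec:walk} deduces that the walk has ratio at most $\min\{\sqrt\nu+17,2\sqrt\nu+2\}$ for every barrier of parameter $\nu$, and at most $\sqrt\nu$ if the barrier is homogeneous and $\nu\ge9$. It also gives two closed-form centers of ratio at most $\sqrt\nu+1$.

\item Section~\ref{sec:oracle} proves the black-box lower bound. For $\nu>3$, beating $\sqrt{\nu-2}$ by a fixed amount takes exponentially many queries, even for homogeneous barriers. Hiding the optimum in a small region is a classical technique~\cite{NY}. The work here is to do so while spending only about two units of the barrier parameter.

\item Section~\ref{sec:appl} turns to explicit families:
\begin{itemize}
\item For the COSH distance and for normals in dimension $d\ge2$, the whole geodesic can miss the optimum by a factor arbitrarily close to $\sqrt d$. A weighted version shows that our bound $\sqrt\nu$ is exact.
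\item For exponential distributions on a polytope, whose generator is the entropic barrier of Bubeck and Eldan~\cite{BE}, the factor $\sqrt d+2$ is achievable in randomized polynomial time and the factor $(1-\epsilon)\sqrt d$ is NP-hard.
\end{itemize}
\end{itemize}
The Shannon entropy of histograms is not a barrier, and our theorems do not cover it.

\section{Sided centroids of self-concordant generators\label{sec:sided}}

\subsection{Barriers and cost decompositions}

Let $F$ be of class $C^3$ with positive definite Hessian $H(q)$. Put $\ip hk_q=\ip h{H(q)k}$ and $\|h\|_q^2=\ip hh_q$. The function $F$ is {\it self-concordant} if it tends to $+\infty$ at every boundary point of $\X$ and $|D^3F(q)[h,h,h]|\le2\|h\|_q^3$ for all $q,h$. It is a {\it $\nu$-barrier}, with $\nu\ge1$, if moreover $\ip{\gradF(q)}h^2\le\nu\|h\|_q^2$. This last condition says that $\exp(-F/\nu)$ is concave. The barrier is (logarithmically) {\it homogeneous} if $\X$ is a cone and $F(\lambda q)=F(q)-\nu\log\lambda$ for $\lambda>0$. We use these standard properties of a self-concordant $F$~\cite[Chapter~2]{NeNe}:
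\begin{description}
\item[(P1)] $|D^3F(q)[h_1,h_2,h_3]|\le2\|h_1\|_q\|h_2\|_q\|h_3\|_q$.
\item[(P2)] If $\|h\|_q<1$ then $q+h\in\X$.
\item[(P3)] $\gradF$ is a bijection from $\X$ onto the domain of $F^*$. This domain is open and convex, and it is a cone if $F$ is a $\nu$-barrier.
\item[(P4)] The identity $F(\lambda q)=F(q)-\nu\log\lambda$ implies that $F$ is a $\nu$-barrier and $\ip q{\gradF(q)}=-\nu$.
\end{description}

The cost has two useful decompositions:
\begin{align}
C(q)&=V+\ip{q-a}{\gradF(q)-\gradF(b)}, & V&=\frac1n\sum_i\ip{p_i-a}{\gradF(p_i)},\label{eq:V}\\
C(q)&=J+D_F(a||q)+D_F(q||b), & J&=\frac1n\sum_i\big(D_F(p_i||a)+D_F(b||p_i)\big)\ge0.\label{eq:J}
\end{align}
Both follow by expanding the definitions. The second one is the reduction to two points in~\cite[Lemma~3.1]{NN07}. By~\eqref{eq:V}, the two sided centroids have the same cost $V$, and $C\le V$ on $[a,b]$ because $\gradF$ is monotone.

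The function $D_F(\cdot||p)$ is closed and convex with a unique minimizer, so its sublevel sets are compact subsets of $\X$. Hence the same holds for $S(p,\cdot)$ and for $C$, and $C^*$ is attained and positive.

\subsection{A lower bound on the optimal cost}

The textbook estimate for the error of the linearized gradient requires $\|p-q\|_q<1$. We need one that applies to distant points.

\begin{lemma}\label{lem:lin}
Let $F$ be self-concordant and $p,q\in\X$. Put $h=p-q$ and $k=H(q)^{-1}(\gradF(p)-\gradF(q))$. Then $\|h-k\|_q\le S(p,q)$.
\end{lemma}

\begin{proof}
Fix $p$ and regard $h$, $k$, $S=\ip hk_q$ and $R=\|h-k\|_q$ as functions of $q$. The derivatives in a direction $v$ are
\begin{align}
\partial_vS&=-\ip{h+k}v_q,\label{eq:dS}\\
\partial_v\|h\|_q^2&=-2\ip hv_q+D^3F[v,h,h],\nonumber\\
\partial_v\|k\|_q^2&=-2\ip kv_q-D^3F[v,k,k].\nonumber
\end{align}
Since $R^2=\|h\|_q^2+\|k\|_q^2-2S$, we get $\partial_vR^2=D^3F[v,h+k,h-k]$.

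Let $q$ move along the $C^1$ vector field $v=h+k$. Then $\dot S=-\|v\|_q^2=-(R^2+4S)\le-4S$. So the trajectory stays in a compact subset of $\X$, exists for all positive times, and converges to $p$, where $R=S=0$. By (P1), $|\frac{d}{dt}R^2|\le2R\|v\|_q^2$. Thus $|\frac d{dt}\sqrt{R^2+\epsilon}|\le-\dot S$ for every $\epsilon>0$. Integrating over $[0,\infty)$ and letting $\epsilon\to0$ gives $R\le S$ at the starting point.
\end{proof}

\begin{theorem}\label{thm:sided}
If $F$ is self-concordant, then $V\le C^*+\frac14(C^*)^2$.
\end{theorem}

\begin{proof}
Let $q$ be a symmetrized centroid. Define $h_i,k_i$ as in Lemma~\ref{lem:lin} for $p=p_i$, and let $\bar h,\bar k$ be their averages. Stationarity and~\eqref{eq:dS} give $\bar k=-\bar h$. Therefore
\[
2\|\bar h\|_q=\|\bar h-\bar k\|_q\le\frac1n\sum_i\|h_i-k_i\|_q\le C^*.
\]
Finally, \eqref{eq:V} reads $C^*=V+\ip{\bar h}{\bar k}_q=V-\|\bar h\|_q^2$.
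\end{proof}

In particular, every point of the geodesic has ratio at most $1+C^*/4$. Large ratios occur only for widely spread data.

\section{Approximation ratio of the geodesic walk\label{sec:walk}}

In this section, $F$ is a $\nu$-barrier and $c=C^*/\nu$.

\subsection{Reduction to two scalars}

Define $\sigma(q,p)=\frac1\nu\ip{q-p}{\gradF(q)}$ and $\omega(s)=s-\log(1+s)\ge0$. The concave function $\exp(-F/\nu)$ lies below its tangent plane at $q$. This says that $\exp((F(q)-F(p))/\nu)\le1+\sigma(q,p)$, and hence
\begin{equation}\label{eq:sigma}
\sigma(q,p)>-1,\qquad D_F(p||q)\ge\nu\,\omega(\sigma(q,p)),\qquad(1+\sigma(q,p))(1+\sigma(p,q))\ge1.
\end{equation}
To a point $q$ we attach the scalars $x=\sigma(b,q)$ and $y=\sigma(q,a)$. With the constants $m=\sigma(b,a)$ and $\eta=V/\nu-m$, identity~\eqref{eq:V} becomes
\begin{equation}\label{eq:xy}
C(q)/\nu=\eta+x+y.
\end{equation}

\begin{lemma}\label{lem:xy}
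{\rm(i)} We have $-1<\eta\le c+\min\{2,2\sqrt c\}$. If $F$ is homogeneous, then $\eta=0$.

\noindent{\rm(ii)} If $q=b+t(a-b)$ with $0<t<1$, then $x=tm$ and $(1+x)(1+y)\le1+m$.

\noindent{\rm(iii)} If $\gradF(q)=\lambda\gradF(b)$ with $0<\lambda\le1$, then $x+y\le\lambda(1+m)+1/\lambda-2$.
\end{lemma}

\begin{proof}
(i) The definition of $V$ gives $\eta=\frac1n\sum_i\sigma(p_i,b)$. This exceeds $-1$ by~\eqref{eq:sigma}, and vanishes in the homogeneous case by (P4). At a symmetrized centroid we have $\eta=c-x-y$, where $-x-y<2$. There we also have $\omega(x)+\omega(y)\le c$, by~\eqref{eq:J} and~\eqref{eq:sigma}. Since $\omega(s)\ge s^2/2$ for $s\le0$, the negative parts satisfy $x_-^2+y_-^2\le2c$. Hence $-x-y\le2\sqrt c$.

(ii) Clearly $x=tm$ and $\sigma(q,b)=-ty/(1-t)$. The last inequality of~\eqref{eq:sigma} gives $x\ge(1+x)ty/(1-t)$. Multiplying by $(1-t)/t$ yields $m-x\ge(1+x)y$.

(iii) Here $\sigma(q,b)=-\lambda x$, so $(1+x)(1-\lambda x)\ge1$, which forces $x\le(1-\lambda)/\lambda$. Also $y=\lambda(m-x)$. Thus $x+y=\lambda m+(1-\lambda)x\le\lambda m+(1-\lambda)^2/\lambda$, as claimed.
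\end{proof}

\subsection{Two closed-form centers}

Let $K=1+\max\{m,0\}$. We define a {\it geodesic center} and, using (P3), a {\it tempered center}:
\[
q_G=b+\frac{a-b}{1+\sqrt K},\qquad q_T=(\gradF)^{-1}\Big(\frac{\gradF(b)}{\sqrt K}\Big).
\]
Each takes $n$ gradients and at most two inverse gradients to compute.

\begin{theorem}\label{thm:closed}
For every $\nu$-barrier, $q_G$ and $q_T$ have ratio at most $\sqrt\nu+1$. For a homogeneous $\nu$-barrier, they have ratio at most $\sqrt\nu$.
\end{theorem}

\begin{proof}
We claim that both points satisfy
\begin{equation}\label{eq:U}
C(q)/\nu\le U:=V/\nu-(\sqrt K-1)^2.
\end{equation}
If $m\le0$, then $K=1$ and both lie on $[a,b]$, where $C\le V$. If $m>0$, Lemma~\ref{lem:xy}(ii) gives $x=\sqrt K-1$ and $y\le\sqrt K-1$ at $q_G$, and Lemma~\ref{lem:xy}(iii) gives $x+y\le2\sqrt K-2$ at $q_T$. So~\eqref{eq:U} follows from~\eqref{eq:xy}.

Write $V/\nu=c+r^2$ with $r\ge0$. Theorem~\ref{thm:sided} says that $2r\le\sqrt\nu\,c$. Lemma~\ref{lem:xy}(i) gives $m=c+r^2-\eta\ge r^2-2$. If $r>2$, then $(\sqrt K-1)^2\ge(\sqrt{r^2-1}-1)^2\ge r^2-2r$. The bound $(\sqrt K-1)^2\ge r^2-2r$ is trivial if $r\le2$. Hence $U\le c+2r\le(\sqrt\nu+1)c$.

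In the homogeneous case $m=V/\nu$, so $K\le1+c+\nu c^2/4\le(1+\sqrt\nu\,c/2)^2$. Therefore $U=2\sqrt K-2\le\sqrt\nu\,c$.
\end{proof}

\subsection{The point selected by the mixed-type bisector}

The walk balances two divergences and does not minimize their sum along the geodesic. We show that this leaves the leading term of the ratio unchanged. The constant $17$ below is not optimized.

\begin{theorem}\label{thm:walk}
For every $\nu$-barrier, the ratio of $q_W$ is at most $\min\{\sqrt\nu+17,\,2\sqrt\nu+2\}$. For a homogeneous $\nu$-barrier with $\nu\ge9$, it is at most $\sqrt\nu$.
\end{theorem}

\begin{proof}
If $a=b$, then $q_W$ is optimal by~\eqref{eq:J}. Otherwise, as $q$ moves from $b$ to $a$, the divergence $D_F(q||b)$ increases from $0$ and $D_F(a||q)$ decreases to $0$. So $q_W$ is interior to the segment, and at any point of the segment one of the two divergences is at least their common value at $q_W$. By~\eqref{eq:J}, $C(q_W)\le2C(q_G)$, which proves the bound $2\sqrt\nu+2$.

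Let $x,y$ be the scalars of $q_W$, and put $z=C(q_W)/\nu$ and $\rho=z/c$. By~\eqref{eq:J}, the two equal divergences are at most $\nu z/2$. So $\omega(x),\omega(y)\le z/2$ by~\eqref{eq:sigma}. With $\ell=\log(1+\max\{x,y,0\})$, we obtain
\begin{equation}\label{eq:ell}
\max\{x,y\}\le\frac z2+\ell,\qquad z\ge2(\exp\ell-1-\ell)\ge\ell^2\Big(1+\frac\ell3+\frac{\ell^2}{12}\Big).
\end{equation}
Since $x+y=z-\eta$, the first inequality gives $|x-y|\le2\ell+\eta$. Hence $4xy\ge(z-\eta)^2-(2\ell+\eta)^2$. Lemma~\ref{lem:xy}(ii) gives $V/\nu=\eta+m\ge z+xy$. Together with Theorem~\ref{thm:sided}, this yields
\begin{equation}\label{eq:main}
\nu c^2+4c\ \ge\ z^2+4(z-\ell^2)-2\eta(z+2\ell).
\end{equation}

We make two more observations. First, $\rho\le1+\nu c/4$ because $q_W$ is on the geodesic, and so $z\ge4\rho(\rho-1)/\nu$. Second, if $z\ge8/3$, then $\ell^2\le2z/3$ and consequently $\ell\le z/2$. Indeed, $\ell^2\le2z/3$ is immediate for $\ell\le4/3$, and for $\ell>4/3$ the last factor in~\eqref{eq:ell} exceeds $3/2$.

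Suppose that $F$ is homogeneous, $\nu\ge9$ and $\rho>\sqrt\nu$. Then $z>4(1-1/\sqrt\nu)\ge8/3$, $z>3c$ and $\eta=0$. So~\eqref{eq:main} gives $\nu c^2\ge z^2+4z/3-4c>z^2$, a contradiction.

For a general barrier we may assume $\rho>\sqrt\nu+1$, so that $z>4$. Lemma~\ref{lem:xy}(i) gives $\eta\le c+2\sqrt c\le\frac13+4c$. Then~\eqref{eq:main} yields
\[
\nu c^2\ge z^2+\frac{4z}3-4z\Big(\frac13+4c\Big)-4c\ge z^2-17cz.
\]
Thus $\rho(\rho-17)\le\nu$, and $\rho\le\sqrt\nu+17$.
\end{proof}

\section{A lower bound for all black-box algorithms\label{sec:oracle}}

A {\it black-box algorithm} is given $\nu$, the domain $\X$ and the points $p_i$. It may be randomized and may compute without limit. One {\it query} returns the value and all the derivatives of $F$, or of $F^*$, at a point of its choice. This includes the operations $F$, $\gradF$ and $(\gradF)^{-1}$ used by the walk.

\subsection{Barriers with a hidden direction}

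Fix $\nu>3$ and $d\ge4$. Consider the cone and the standard homogeneous $3$-barrier
\[
\X=\{(u,t,w)\in\R\times\R\times\R^{d-2}\ |\ u>0,\ t>|w|\},\qquad B=-\log u-\log(t^2-|w|^2).
\]
Take $\delta\in(0,1)$ such that $N=\nu-3(1+\delta)>0$. Fix a smooth function $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For a unit vector $e\in\R^{d-2}$ and parameters $T\ge1$ and $\gamma>0$, define
\begin{align*}
F_0&=(1+\delta)B-N\log u,\\
F_e&=F_0+NT\,\chi\Big(\frac1{T^2}\log\frac{\gamma t}{t-\ip we}\Big)\tanh\Big(\frac1T\log\frac ut\Big).
\end{align*}
Where $\chi=1$ and $u=t$, the added term moves the weight $N$ from $\log u$ to $\log t$ to first order. The term vanishes outside the relatively closed set
\[
\X_e=\{(u,t,w)\in\X\ |\ t-\ip we\le\gamma\exp(T^2)\,t\}.
\]

\begin{lemma}\label{lem:hidden}
There is a $T$, depending only on $\nu$ and $\delta$, such that $F_0$ and all the $F_e$ are homogeneous $\nu$-barriers, for every $d$ and $\gamma$.
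\end{lemma}

\begin{proof}
The claim is standard for $F_0$. The difference $F_e-F_0$ is smooth, bounded and invariant under scaling. By (P4), it remains to check that $F_e$ has a positive definite Hessian and satisfies the third-derivative inequality.

Write $F_e=(1+\delta)B+\Phi(\log l_1,\log l_2,\log l_3)$, with the linear forms $l_1=u$, $l_2=t$, $l_3=t-\ip we$ and
\[
\Phi(\xi)=-N\xi_1+NT\,\chi\Big(\frac{\xi_2-\xi_3+\log\gamma}{T^2}\Big)\tanh\Big(\frac{\xi_1-\xi_2}T\Big).
\]
In this proof the implied constants depend only on $\nu$ and $\chi$. All second and third partial derivatives of $\Phi$ are $O(1/T)$. Its gradient is $-(W_1,W_2,0)+O(1/T)$, where $W_2=N\chi\cdot\tanh'$ and $W_1=N-W_2$ are both nonnegative.

Fix $q\in\X$ and $h\ne0$, and put $s^2=D^2B(q)[h,h]$ and $h_i=l_i(h)/l_i(q)$. The forms $l_i$ are positive on $\X$, so (P2) applied to $B$ gives $|h_i|\le s$. The first three derivatives of $\log l_i$ in the direction $h$ are $h_i$, $-h_i^2$ and $2h_i^3$. With $P=(1+\delta)s^2+W_1h_1^2+W_2h_2^2$, the chain rule gives
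\begin{align*}
D^2F_e[h,h]&=P+O(s^2/T)=(1+O(1/T))P,\\
|D^3F_e[h,h,h]|&\le2(1+\delta)s^3+2W_1|h_1|^3+2W_2|h_2|^3+O(s^3/T)\le(2+O(1/T))\,sP.
\end{align*}
Since $s\le\sqrt{P/(1+\delta)}$, both requirements hold when $T$ is large enough.
\end{proof}

\subsection{The query bound}

\begin{theorem}\label{thm:oracle}
For all $\nu>3$ and $\epsilon>0$, there is a constant $A_0$ with the following property. Let $d\ge4$ and $A>A_0$, and let the input be the two points $(A,1,0)$ and $(1/A,1,0)$ of $\X$. For every black-box algorithm that makes at most $Q$ queries, there is a homogeneous $\nu$-barrier on $\X$ for which the output has ratio at most $\sqrt{\nu-2}-\epsilon$ with probability at most
\[
(Q+1)\,(A_0/A)^{(d-3)/2}.
\]
\end{theorem}

\begin{proof}
We choose $\delta$ below. Take $T$ from Lemma~\ref{lem:hidden}, $\gamma=1/(\delta A)$ and $A_0\ge2\exp(T^2)/\delta$. Then $\gamma'=\gamma\exp(T^2)\le A_0/(2A)<1/2$, so the two input points lie outside every $\X_e$. Put $\kappa=N+1+\delta=\nu-2-2\delta$ and $\bar A=(A+1/A)/2$. For $F=F_0$ and for every $F=F_e$, we have $a=(\bar A,1,0)$ and $-\gradF(b)=(\kappa\bar A,2+2\delta,0)$. By (P4), the cost of $q=(u,t,w)$ is
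\[
C(q)=-\bar A\,\partial_uF(q)-\partial_tF(q)+\kappa\bar Au+(2+2\delta)t-2\nu.
\]

Let $F=F_e$. Outside $\X_e$ we have $-\partial_uF=\kappa/u$ and $-\partial_tF>0$. Hence
\[
C(q)\ge2\kappa\bar A-2\nu\qquad\text{for all }q\notin\X_e.
\]
At the point $q_e=\kappa^{-1/2}(1,1,(1-\gamma)e)$, the arguments of $\chi$ and $\tanh$ both vanish. There,
\[
-\partial_uF=(1+\delta)\sqrt\kappa,\qquad
-\partial_tF=\sqrt\kappa\Big(\frac{2+2\delta}{\gamma(2-\gamma)}+N\Big)\le\sqrt\kappa\,(8\delta\bar A+\nu).
\]
Thus $C^*\le C(q_e)\le\sqrt\kappa\,((2+9\delta)\bar A+\nu)$. The quotient of the two bounds tends to $2\sqrt\kappa/(2+9\delta)$ as $A\to\infty$. Choosing $\delta$ small and then $A_0$ large, we ensure that every point outside $\X_e$ has ratio greater than $\sqrt{\nu-2}-\epsilon$.

Now draw $e$ uniformly from the unit sphere of $\R^{d-2}$. A fixed point $(u,t,w)$ lies in $\X_e$ only if $\ip we>(1-\gamma')|w|$. This confines $e$ to a cap of angular radius $\phi<\pi/2$ with $\sin^2\phi\le2\gamma'$. Such a cap has measure at most $(\sin\phi)^{d-3}\le(A_0/A)^{(d-3)/2}$.

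Fix the random bits of the algorithm and run it on $F_0$. Record its output and its query points, where a query to $F^*$ at $q'$ is recorded as $(\nabla F_0)^{-1}(q')$. The conjugates $F_e^*$ and $F_0^*$ have the same domain, since $F_e-F_0$ is bounded. Suppose that none of the at most $Q+1$ recorded points lies in $\X_e$. Then $F_e$ and $F_0$ agree near each of them, and their conjugates agree near the corresponding gradients. So the run on $F_e$ is identical, and it ends outside $\X_e$. A union bound gives the stated probability on average over $e$, and hence for some $e$.
\end{proof}

For $A=2^\beta$ with $\beta$ large, a constant success probability thus requires $2^{\Omega(\beta d)}$ queries. By Theorem~\ref{thm:closed}, the best ratio achievable with polynomially many queries on homogeneous $\nu$-barriers lies between $\sqrt{\nu-2}$ and $\sqrt\nu$. This interval has length less than $1/\sqrt{\nu-2}$. We do not determine the exact value within it.

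\section{Applications to explicit families\label{sec:appl}}

\subsection{COSH centroids and multivariate normal distributions}

The weighted Burg entropy $F(q)=-\sum_{j=1}^dw_j\log q^{(j)}$, with all $w_j\ge1$, is a homogeneous barrier of parameter $\nu=\sum_jw_j$. Unit weights give the COSH distance.

\begin{theorem}\label{thm:burg}
Let $d\ge2$, $w_1=1$ and $\epsilon>0$. For the weighted Burg entropy, there are two input points such that every point of $[a,b]$ has ratio at least $\sqrt\nu-\epsilon$. The same holds on the dual geodesic, which is straight in the coordinates $\gradF$.
\end{theorem}

\begin{proof}
For $R>1$, let $k_1=R^4$ and $k_j=R^3$ for $j\ge2$. Take the two points with coordinates $k_j+\sqrt{k_j^2-k_j}$ and $k_j-\sqrt{k_j^2-k_j}$. Then $a=(k_1,\dots,k_d)$, $b=(1,\dots,1)$ and
\[
C(q)=\sum_jw_j\Big(\frac{k_j}{q^{(j)}}+q^{(j)}-2\Big).
\]
The choice $q^{(j)}=\sqrt{k_j}$ shows that $C^*\le2R^2+2\nu R^{3/2}$. For $q=b+t(a-b)$, put $s=t+R^{-3}$. Then $q^{(j)}\le sk_j$ for all $j$, and $q^{(1)}\ge tR^4=sR^4-R$. Therefore
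\[
C(q)\ge\nu/s+sR^4-R-2\nu\ge2\sqrt\nu R^2-R-2\nu.
\]
Let $R\to\infty$. Finally, the map $q^{(j)}\mapsto k_j/q^{(j)}$ preserves $C$ and exchanges the two geodesics.
\end{proof}

For $d$-variate normals with mean $\mu$ and second moment matrix $M$, twice the negative entropy is $F(\mu,M)=-\log\det(M-\mu\mu^T)$ up to a constant. Scaling the generator changes neither the walk nor the ratios. By the Schur complement formula, $F$ is the restriction of $-\log\det$ to an affine slice of the positive definite matrices of order $d+1$, so it is self-concordant. It is a $d$-barrier because $M-\mu\mu^T$ is matrix concave and $\det^{1/d}$ is concave and monotone. On centered normals it is homogeneous. On centered normals with diagonal covariance it is the Burg entropy, and this subfamily contains the sided centroids and the geodesic of any of its subsets. Theorems~\ref{thm:walk} and~\ref{thm:burg} now give the following, where the worst-case ratio is the supremum over all inputs.

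\begin{corollary}
The worst-case ratio of the geodesic walk is exactly $\sqrt\nu$ over homogeneous $\nu$-barriers, for every real $\nu\ge9$. It is exactly $\sqrt d$ for the COSH distance and for centered normals in dimension $d\ge9$. For general $d$-variate normals with $d\ge2$, it lies between $\sqrt d$ and $\min\{\sqrt d+17,2\sqrt d+2\}$.
\end{corollary}

The COSH and normal centroids can be computed by methods specific to them~\cite{MB,MS}. We next give an explicit family for which no efficient method improves on the leading term $\sqrt d$, under standard complexity assumptions.

\subsection{Exponential distributions on a polytope}

Let $\Delta\subset\R^d$ be a full-dimensional polytope. Consider the densities proportional to $\exp(-\ip\theta x)$ on $\Delta$, for $\theta\in\R^d$, and let $\mu(\theta)$ be their means. The negative entropy $F$, as a function of the mean, is the entropic barrier~\cite{BE}. It satisfies $\gradF(\mu(\theta))=-\theta$, and it is a $d$-barrier~\cite[Theorem~2]{Che}. The distortion $S$ is the sum of the two Kullback-Leibler divergences. For inputs $\theta_1,\dots,\theta_n$ with average $\bar\theta$, the cost of the distribution with parameter $\theta$ is
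\begin{equation}\label{eq:Ctheta}
C(\theta)=\ip\theta{a-\mu(\theta)}+\ip{\bar\theta}{\mu(\theta)}-\frac1n\sum_i\ip{\theta_i}{\mu(\theta_i)},\qquad a=\frac1n\sum_i\mu(\theta_i).
\end{equation}
The first inequality of~\eqref{eq:sigma} gives
\begin{equation}\label{eq:gap}
\ip\theta{\mu(\theta)-x}\le d\qquad\text{for all }x\in\Delta.
\end{equation}
By Theorem~\ref{thm:walk}, the walk has ratio at most $\sqrt d+17$ on this family.

\begin{theorem}\label{thm:poly}
Let $\Delta$ be given by rational inequalities, and let $\theta_1,\dots,\theta_n$ be rational.

\noindent{\rm(i)} A randomized polynomial-time algorithm finds, with probability at least $2/3$, a parameter of ratio at most $\sqrt d+2$.

\noindent{\rm(ii)} For every fixed $\epsilon\in(0,1)$, it is NP-hard to approximate $C^*$ within a factor $(1-\epsilon)\sqrt d$. This holds for two distributions, one of them uniform, and for integer data bounded by a polynomial in $d$.

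\noindent{\rm(iii)} Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds a parameter of ratio at most $(1-\epsilon)\sqrt d$ for all large $d$.
\end{theorem}

\begin{proof}
We prove (ii) here. Parts (i) and (iii) then need only sampling arguments, given in Appendix~\ref{app:sampling}.

We use the PCP theorem~\cite{AS,ALMSS} in the graph form of Feige et al.~\cite{FGLSS}. For every $\epsilon'>0$, given a graph whose vertex set $\V$ is partitioned into parts $\V_1,\dots,\V_k$, it is NP-hard to distinguish between two cases:
\begin{description}
\item[Yes:] some independent set meets every part;
\item[No:] every independent set meets at most $\epsilon'k$ parts.
\end{description}
We take $\epsilon'=\epsilon/2$. By taking disjoint copies, we may assume that the graph is large.

\medskip\noindent{\it The instance.}
Put $r=k|\V|$, $N=r^2$ and $d=1+N+|\V|$, so that $r=(1-o(1))\sqrt d$. Put $L=d^2$, $M=d^4$ and $A=d^8$. Split $\{1,\dots,N\}$ into $k$ blocks of equal size. The polytope $\Delta$ has coordinates $y_0,\dots,y_N$ and $(w_v)_{v\in\V}$, and is defined by
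\[
\begin{array}{ll}
0\le y_j\le4A,\quad0\le w_v\le2M & \text{for all $j$ and $v$},\\
w_v+w_{v'}\ge2M & \text{for every edge }vv',\\
|y_j-y_0|\le w_v & \text{whenever $j$ is in block $i$ and }v\in\V_i.
\end{array}
\]
The point with all $y_j=A$ and all $w_v=3M/2$ is interior. The idea is that a small $w_v$ ties a whole block to $y_0$. Independent coordinates cost about $2A$ each, whereas $N$ tied coordinates together cost only about $2A\sqrt N$.

Let $\one$ be the vector with all $y_j=1$ and all $w_v=0$. The inputs are $\theta_1=0$ and $\theta_2=2A\one$. Write $Y(\theta)=\ip\one{\mu(\theta)}=\sum_j\E_\theta\,y_j$. The minimum of $\ip\one x$ on $\Delta$ is $0$, so~\eqref{eq:gap} gives $0\le2AY(\theta_2)\le d$. Hence~\eqref{eq:Ctheta} becomes
\begin{equation}\label{eq:red}
C(\theta)=\ip\theta{a-\mu(\theta)}+AY(\theta)-\zeta,\qquad0\le\zeta\le d/2.
\end{equation}
The symmetry $(y_j)_j\mapsto(4A-y_j)_j$ shows that $\E_{\theta_1}y_j=2A$. So the $y$-coordinates of $a$ lie in $[A,A+1]$. In particular, $a-A\one\in\Delta$.

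\medskip\noindent{\it The Yes case.}
Let $I$ be an independent set meeting every part, and put $W=\sum_{v\in I}w_v$. Define $\theta$ by $\ip\theta x=ry_0+d^2W$. This form is nonnegative on $\Delta$. It vanishes at the point with $y=0$, with $w_v=0$ on $I$ and with $w_v=2M$ elsewhere. So~\eqref{eq:gap} gives $\E_\theta W\le1/d$.

We have $|y_j-y_0|\le W$ for all $j$. Condition on a chord of $\Delta$ parallel to $\one$. At its lower end some $y_j$ vanishes, so $y_0\le W$ there. The increase of $y_0$ from that end is a truncated exponential variable of rate $r$, with mean at most $1/r$. Therefore $\E_\theta\,y_0\le1/r+1/d$, and $Y(\theta)\le(N+1)(1/r+2/d)\le r+3$. Also $\ip\theta a\le r(A+1)+2Md^3$ and $\ip\theta{\mu(\theta)}\ge0$. By~\eqref{eq:red},
\begin{equation}\label{eq:yes}
C^*\le(2r+4)A.
\end{equation}

\medskip\noindent{\it The No case.}
Consider any $\theta$ with $C(\theta)\le2AN$. Probabilities and expectations now refer to $\theta$. Apply~\eqref{eq:gap} in~\eqref{eq:red}, first with $x=a$ and then with $x=a-A\one$. This gives
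\begin{equation}\label{eq:no1}
Y(\theta)\le3d,\qquad C(\theta)\ge A\big(\ip\theta\one+Y(\theta)\big)-2d.
\end{equation}
By the edge constraints, the vertices with $\E w_v<M$ form an independent set. Call an index $j\ge1$ {\it free} if the part corresponding to its block contains no such vertex. At least $(1-\epsilon')N$ indices are free. For a free $j$, let $u_j$ be the unit vector of the coordinate $y_j$. Let $u_0=\one-\sum_{j\text{ free}}u_j$, and put $\alpha_j=\ip\theta{u_j}$ for $j$ free or zero.

A nonnegative log-concave variable $Z$ satisfies $\Pr(Z<s)\le s/\E Z$ for $0\le s\le\E Z$. Indeed, its survival function is log-concave, equals $1$ at $0$, and is at least $\exp(-1)$ at $\E Z$ by Gr\"unbaum's inequality (see~\cite{LV07}). So it is at least $\exp(-s/\E Z)$ at $s$. This applies to each $w_v$, as marginals of log-concave densities are log-concave. Using also Markov's inequality for $\sum_jy_j$, we see that the event
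\[
y_j\le L\ \text{ for all }j,\qquad w_v\ge2L\ \text{ for all $v$ with }\E w_v\ge M
\]
has probability at least $1-3d/L-2dL/M=1-5/d$.

If $x$ is in this event and $j$ is free or zero, then $x+Lu_j\in\Delta$. Indeed, all $y$-coordinates stay in $[0,2L]$, which suffices for the constraints of the free indices, and the differences $y_i-y_0$ of the other indices do not change. So with probability at least $1-5/d$, the coordinate $y_j$ ranges over an interval of length at least $L$ on the chord through $x$ parallel to $u_j$. Conditionally on such a chord, $y_j$ has density proportional to $\exp(-\alpha_js)$ on that interval, which lies in $[0,\infty)$. Its conditional mean is therefore at least the mean $\varphi(\alpha_j)$ of the density proportional to $\exp(-\alpha_js)$ on $[0,L]$. Thus
\[
\E y_j\ge(1-5/d)\,\varphi(\alpha_j).
\]
If $\alpha_j\le0$, then $\varphi(\alpha_j)\ge L/2$, which contradicts $Y(\theta)\le3d$ for large $d$. So every $\alpha_j$ is positive, including $\alpha_0$. For $\alpha>0$, the bound $\exp s-1\ge s+s^2/2$ gives
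\[
\varphi(\alpha)=\frac1\alpha-\frac L{\exp(\alpha L)-1}\ge\frac1{\alpha+2/L}.
\]
By the arithmetic-geometric mean inequality, $\alpha_j+\E y_j\ge2\sqrt{1-5/d}-2/L$. Since $\ip\theta\one=\alpha_0+\sum_{j\text{ free}}\alpha_j$, we conclude from~\eqref{eq:no1} that $C(\theta)\ge(1-\epsilon'-o(1))\,2AN$. This bound is trivial if $C(\theta)>2AN$. Hence
\begin{equation}\label{eq:no}
C^*\ge(1-\epsilon'-o(1))\,2AN.
\end{equation}
The quotient of~\eqref{eq:no} by~\eqref{eq:yes} is $(1-\epsilon/2-o(1))\sqrt d$, which proves (ii).
\end{proof}

\appendix

\section{Sampling arguments for Theorem~\ref{thm:poly}\label{app:sampling}}

For a rational vector $\psi$, let $Z_\psi(x)=\ip\psi x-\min_{x'\in\Delta}\ip\psi{x'}$, where the minimum is found by linear programming. Under any parameter $\theta$, this variable is nonnegative and log-concave, so its standard deviation is at most a constant times its mean~\cite{LV07}. For rational $\theta$, the distribution can be sampled within total variation distance $\delta$ in time polynomial in the input size and $1/\delta$~\cite{LV06}. By Chebyshev's inequality, $\E_\theta Z_\psi$ can thus be estimated within a factor $1\pm\delta$ in polynomial time, with any inverse polynomial failure probability. Note that $\E_\theta Z_\theta\le d$ by~\eqref{eq:gap}.

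\begin{proof}[Proof of Theorem~\ref{thm:poly}(i)]
We use the notation of Section~\ref{sec:walk} with $\nu=d$. The tempered center has parameter $\bar\theta/\sqrt K$, so we only need to estimate $K$. We have
\[
m=\frac1d\Big(\frac1n\sum_i\E_{\theta_i}Z_{\bar\theta}-\E_{\bar\theta}Z_{\bar\theta}\Big).
\]
Sampling gives $m$ with an error of at most $\delta(m+2)\le2\delta K$. From this we get a rational $\lambda$ with $K^{-1/2}\le\lambda\le\min\{1,(1+O(\delta))K^{-1/2}\}$, and we output $\lambda\bar\theta$.

If $m\le0$, then $\lambda=1$ and the output is $q_T$. Otherwise, Lemma~\ref{lem:xy}(iii) bounds its cost by $d(\eta+\lambda K+1/\lambda-2)$. This expression increases from $dU$ to $V$ as $\lambda$ goes from $K^{-1/2}$ to $1$. So the cost is at most $V$, and it is also at most
\[
dU+O(\delta d\sqrt K)\le(\sqrt d+1)C^*+O(\delta d\sqrt K).
\]
If $C^*\le1$, we are done, because $V\le\frac54C^*$ by Theorem~\ref{thm:sided}. If $C^*>1$, then $\eta>-1$ gives $K\le2+V\le4(C^*)^2$. Taking for $\delta$ a small multiple of $1/d$ makes the error term at most $C^*$.
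\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}(iii)]
For any parameter $\theta$,
\[
C(\theta)=\frac1n\sum_i\big(\E_{\theta_i}Z_\theta+\E_\theta Z_{\theta_i}-\E_\theta Z_\theta-\E_{\theta_i}Z_{\theta_i}\big).
\]
The two subtracted terms lie in $[0,d]$, so $C(\theta)$ can be estimated with an error of at most $\delta(C(\theta)+4d)$. Run the supposed algorithm on the instances of part~(ii), and estimate the cost of its output. For a small constant $\delta$, the bounds~\eqref{eq:yes} and~\eqref{eq:no} show that the estimate separates the Yes case from the No case.
\end{proof}

\end{document}
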